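\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,24cm},top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\title{Sharp restricted eigenvalue thresholds in joint sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Joint sparse recovery asks for a solution of $AX=B$ with few nonzero rows, and $l_{2,p}$-minimization is a standard substitute for counting the rows. Wang and Peng proposed a range of $p$ in which the two problems agree, expressed through a ratio of eigenvalues. We study how large such a range can be. With their ratio, that of the extreme nonzero eigenvalues of $A^TA$, no positive exponent can be guaranteed. With the restricted eigenvalue ratio $\lambda_s(A)$ of any order $s=k+d\geq 4k/3$, we find the exact threshold for recovering all $k$-sparse matrices, for each finite $k$ and each $0<p\leq 2d/(2d+1)$. This range always contains $(0,2/3]$. In particular, for $\lambda\geq 9k+1$, the best range guaranteed by $\lambda_{2k}(A)\leq\lambda$ is $p<2\ln(1+1/k)/\ln((\lambda-1)/k-1)$. For the remaining $p\leq1$ we prove bounds that meet as the sparsity grows. They give the sharp $k$-independent restricted isometry bound of order $tk$ for all $t\geq4/3$ and $0<p\leq1$.
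\end{abstract}

\textbf{keywords:} joint sparse recovery, null space constant, restricted eigenvalues, restricted isometry property, $l_p$-minimization

\section{INTRODUCTION}

A sparse solution of an underdetermined system $Ax=b$ is often sought by minimizing $\sum_i|x_i|^p$ with $0<p\leq1$. In applications such as neuromagnetic imaging \cite{CREK}, one observes $r$ signals with a common support, and the unknown is a matrix $X\in\mathbb R^{n\times r}$ with few nonzero rows. Given $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times r}$, $l_{2,0}$-minimization minimizes the number of nonzero rows subject to $AX=B$. Its relaxation is $l_{2,p}$-minimization,
\begin{equation}\label{model}
\min_{X\in\mathbb R^{n\times r}}\ \|X\|_{2,p}^p=\sum_{i=1}^n\|X_{row\ i}\|_2^p\quad s.t.\quad AX=B.
\end{equation}
We call $X$ \emph{$k$-sparse} if it has at most $k$ nonzero rows, and \emph{recovered} if it is the unique minimizer for $B=AX$.

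Suppose that $l_{2,0}$-minimization recovers all $k$-sparse matrices. Wang and Peng \cite{WP} showed that (\ref{model}) then does so for all small $p$. They also proposed the explicit range
\begin{equation}\label{wp}
p<\frac{\ln(1+1/k)}{\ln\big((\sqrt2+1)(\lambda_0n-n-2\lambda_0+3)/4\big)},
\end{equation}
where $\lambda_0$ is the ratio of the extreme nonzero eigenvalues of $A^TA$, and $k$ is replaced by an upper bound such as $\lfloor m/2\rfloor$. Our question is what the best formula of this kind is.

The ratio $\lambda_0$ turns out to give no guarantee (Proposition \ref{global}). The argument of \cite{WP} needs the restricted eigenvalue ratio instead. For $s\geq2$, let $\mu_s^+(A)$ and $\mu_s^-(A)$ be the maximum and minimum of $\|Av\|_2^2$ over $s$-sparse unit vectors, and put
\[
\lambda_s(A)=\mu_s^+(A)/\mu_s^-(A),
\]
with $\lambda_s(A)=\infty$ if $\mu_s^-(A)=0$. Then $\lambda_{2k}(A)$ is finite exactly when $l_{2,0}$-minimization recovers all $k$-sparse matrices.

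\begin{example}\label{first}
Let $r=k=1$, $p=1/2$ and
\[
A=\begin{pmatrix}1/3&-2/3&-2/3\\0&1/\sqrt2&-1/\sqrt2\end{pmatrix}.
\]
Here $\lambda_2(A)=18$. The vectors $(4,0,0)^T$ and $(0,-1,-1)^T$ have the same measurements and the same cost, so the first is not recovered.
\end{example}

We will see that this example is extremal. Every matrix with $\lambda_2(A)<18$, whatever its size, recovers all $1$-sparse signals at $p=1/2$.

\subsection{Related Work}

Most earlier results treat $r=1$ and use the restricted isometry constant $\delta_s=\max\{\mu_s^+-1,\,1-\mu_s^-\}$. When $\delta_s<1$,
\begin{equation}\label{ric}
\lambda_s\leq\frac{1+\delta_s}{1-\delta_s},
\end{equation}
and every matrix with finite $\lambda_s$ has a scalar multiple for which equality holds. Lai and Liu \cite{LL} proved that uniform recovery by (\ref{model}) does not depend on $r$.

Foucart and Lai \cite{FL} gave the sufficient condition $\lambda_{2j}-1<4(\sqrt2-1)(j/k)^{1/p-1/2}$ for some integer $j\geq k$. Sun \cite{Sun} showed that $\delta_{2k}<1$ guarantees a positive exponent depending only on $\delta_{2k}$. Davies and Gribonval \cite{DG} found the worst matrices when $\mu_s^+$ is replaced by the largest eigenvalue of the whole of $A^TA$. Their matrices give upper bounds on the possible thresholds for $\delta_{2k}$.

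For $p=1$, the sharp $k$-independent bound on $\delta_{tk}$ is $\sqrt{(t-1)/t}$ when $t\geq4/3$, by Cai and Zhang \cite{CZ}. It is $t/(4-t)$ when $t<4/3$, by Zhang and Li \cite{ZL18}. The latter result settles $t<4/3$ for all $p\leq1$: recovery at $p=1$ implies recovery at smaller $p$, and the obstruction, a null vector with $2k$ equal entries, does not depend on $p$.

For $p<1$, Zhang and Li \cite{ZL19} found the sharp $k$-independent bound on $\delta_{2k}$. It matches the examples of \cite{DG} as $k\to\infty$. Chen and Wan \cite{CW} extended the sufficient condition to $1<t\leq2$. Higher orders were studied by Song and Xia \cite{SX} and by Wan \cite{Wan}, whose general condition involves $\delta_{2(t-1)k}$ as well as $\delta_{tk}$. To our knowledge, neither the exact threshold at a given $k$ nor the sharp bound on $\delta_{tk}$ alone for $t>2$ was known for $p<1$.

Dependence on $k$ matters for a formula like (\ref{wp}). The bound of \cite{ZL19} guarantees an exponent of order $1/\lambda_{2k}$, while the true order for fixed $k$ is $1/\ln\lambda_{2k}$.

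\subsection{Main Contribution}

We obtain the following results, for every $r\geq1$.

(I). For $s=k+d\geq4k/3$ and $0<p\leq2d/(2d+1)$, we determine the smallest value of $\lambda_s(A)$ at which (\ref{model}) can fail on a $k$-sparse matrix (Theorem \ref{threshold}). The answer is exact for each $k$ and each $n\geq\max\{2k,s+1\}$. It yields the optimal replacement for (\ref{wp}) in closed form when $\lambda_{2k}\geq9k+1$ (Corollary \ref{exponent}).

(II). For all $0<p\leq1$ and $t\geq4/3$, we determine the sharp $k$-independent bound on $\delta_{\lceil tk\rceil}$ (Corollary \ref{rip}).

The extremal matrices are of the type introduced in \cite{DG}, and our task is to show that no other matrix is worse. As in \cite{CZ}, we use a polytope with sparse vertices and a difference of two quadratic terms. We combine this with pipage rounding \cite{AS}, which changes two coordinates at a time and so needs no eigenvalues of order above $s$.

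Section 2 recalls the null space condition and describes the matrices on which recovery fails. Section 3 proves the matching guarantees, and Section 4 states what remains open.

\subsection{Notation}

For $S\subset\{1,\dots,n\}$, the matrix $X_S$ keeps the rows of $X$ indexed by $S$ and has zero rows elsewhere. The same notation applies to vectors. We write $S^C$ for the complement, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $a_+=\max\{a,0\}$. Throughout, $k\geq1$ and $d\geq1$ are integers, $s=k+d$, and $0<p\leq1$.

\section{LIMITS ON THE EQUIVALENCE BETWEEN\\ $l_{2,p}$-MINIMIZATION AND $l_{2,0}$-MINIMIZATION}

The only earlier result needed in our proofs is the null space condition.

\begin{theorem}[\cite{GN} for $r=1$, \cite{LL} in general]\label{nsp}
Problem (\ref{model}) recovers every $k$-sparse matrix if and only if $\|X_S\|_{2,p}<\|X_{S^C}\|_{2,p}$ for all $X\neq0$ with $AX=0$ and all $|S|\leq k$.
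\end{theorem}

\begin{definition}[\cite{WP}]
The M-null space constant (M-NSC) $h(p,A,r,k)$ is the supremum of $\|X_S\|_{2,p}^p/\|X_{S^C}\|_{2,p}^p$ over these $X$ and $S$. It is zero if $A$ is injective.
\end{definition}

By compactness, the condition in Theorem \ref{nsp} is equivalent to $h(p,A,r,k)<1$. We first compute the M-NSC of the matrices of Davies and Gribonval.

\begin{proposition}\label{test}
Let $L$ be an integer with $d<L\leq n-k$, and let $0<\alpha\leq1$. Let $z\in\mathbb R^n$ have $k$ entries equal to $1$, $L$ entries equal to $\alpha$, and all other entries zero. If the rows of $A\in\mathbb R^{(n-1)\times n}$ form an orthonormal basis of $z^\perp$, then
\[
\lambda_s(A)=\frac{L+k\alpha^{-2}}{L-d},\qquad h(p,A,r,k)=\frac{k}{L\alpha^p}.
\]
\end{proposition}
\begin{proof}
We have $\|Av\|_2^2=\|v\|_2^2-(z^Tv)^2/\|z\|_2^2$. Some $2$-sparse unit vector is orthogonal to $z$, so $\mu_s^+=1$. The $s$ largest entries of $z$ give
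\[
\mu_s^-=1-\frac{k+d\alpha^2}{k+L\alpha^2}=\frac{(L-d)\alpha^2}{k+L\alpha^2}.
\]
Every solution of $AX=0$ has the form $X=zc^T$, which gives the value of $h$.
\end{proof}

These matrices rule out any guarantee in terms of $\lambda_0$ and the dimensions.

\begin{proposition}\label{global}
Let $k\geq1$, $\lambda_0\geq1$ and $p_0\in(0,1]$. There is $A\in\mathbb R^{2k\times(2k+1)}$ with the following properties.

(a) The extreme nonzero eigenvalues of $A^TA$ have ratio $\lambda_0$.

(b) Every $k$-sparse matrix is recovered by $l_{2,0}$-minimization.

(c) For each $p\in[p_0,1]$, some $k$-sparse matrix is not recovered by (\ref{model}).
\end{proposition}
\begin{proof}
Take the matrix of Proposition \ref{test} with $d=k$, $L=k+1$, $n=2k+1$ and $\alpha=(k/(k+1))^{1/p_0}$. Multiply its first row by $\sqrt{\lambda_0}$. Then $AA^T=\operatorname{diag}(\lambda_0,1,\dots,1)$, which proves (a). The kernel is still spanned by $z$, which has $2k+1$ nonzero entries, so (b) holds. Finally, $h(p,A,r,k)\geq1$ for $p\geq p_0$.
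\end{proof}

For $\lambda_0=2$ and $n=2k+1$, the right side of (\ref{wp}) is positive and independent of $p_0$. Thus Theorem 5 of \cite{WP} does not hold as stated. The cause is Lemma 2(a) there, which bounds $\mu_{2k}^-$ from below by the least nonzero eigenvalue of $A^TA$. In Example \ref{first} these two numbers are $1/18$ and $1$.

\section{THE THRESHOLD AND THE BEST EXPONENT}

We prepare for the main theorems with four lemmas. They concern symmetric matrices $Q\in\mathbb R^{n\times n}$ whose quadratic form $q(v)=v^TQv$ satisfies
\begin{equation}\label{Q}
0\leq q(v)\leq\theta\|v\|_2^2\qquad\text{for all $s$-sparse }v,
\end{equation}
where $0<\theta<1$. Such a matrix need not be positive semidefinite.

\begin{lemma}\label{reduce}
Suppose that $\lambda_s(A)\leq\lambda$ with $1<\lambda<\infty$, and that $AX=0$. Put $x_i=\|X_{row\ i}\|_2$ and $\theta=1-1/\lambda$. Then some symmetric $Q$ satisfies (\ref{Q}) and $Qx=x$.
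\end{lemma}
\begin{proof}
Scale $A$ so that $\mu_s^+=1$. Write $X_{row\ i}=x_iU_i$ with unit vectors $U_i$, and set
\[
Q_{ij}=(I-A^TA)_{ij}\langle U_i,U_j\rangle.
\]
Since $(I-A^TA)X=X$, we have $(Qx)_i=\langle U_i,X_{row\ i}\rangle=x_i$. For an $s$-sparse $v$, let $V$ have rows $v_iU_i$. Its columns are $s$-sparse, $\|V\|_F=\|v\|_2$, and $q(v)=\|V\|_F^2-\|AV\|_F^2$. This gives (\ref{Q}).
\end{proof}

\begin{lemma}\label{round}
Let $Q$ satisfy (\ref{Q}). Suppose that $u\in\mathbb R^n$ and an index set $F$ satisfy $0\leq u_i\leq1$ for $i\notin F$, and $|F|+\sum_{i\notin F}u_i=s$. Then
\[
q(u)\leq\theta\Big(\sum_{i\in F}u_i^2+\sum_{i\notin F}u_i\Big).
\]
\end{lemma}
\begin{proof}
We use induction on the number of indices $i\notin F$ with $0<u_i<1$. If there are none, $u$ is $s$-sparse and (\ref{Q}) applies. Otherwise there are two such indices $i,j$, because $\sum_{i\notin F}u_i$ is an integer. Since $s\geq2$, we have $q(e_i-e_j)\geq0$, so $q(u+\tau(e_i-e_j))$ is convex in $\tau$. On the interval where both coordinates stay in $[0,1]$, it attains its maximum at an endpoint. That endpoint has fewer fractional coordinates and the same right side.
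\end{proof}

The next lemma is the central estimate. Its right side sees the entries outside $S$ only up to the level $\alpha$. This truncation is what leads to an exact answer for finite $k$.

\begin{lemma}\label{key}
Let $Q$ satisfy (\ref{Q}), let $x\neq0$ be nonnegative with $Qx=x$, and let $|S|=k$. There is $\alpha>0$ with the following two properties.

(a) $\displaystyle(1-\theta)\|x_S\|_2^2+d\alpha^2\leq\theta\alpha\sum_{i\notin S}\min\{x_i,\alpha\}$.

(b) If $\alpha>x_i$ for all $i\notin S$, then $2d\alpha=\theta\sum_{i\notin S}x_i$.
\end{lemma}
\begin{proof}
Step 1. We choose $\alpha$.

Since $q(x)=\|x\|_2^2>\theta\|x\|_2^2$, the vector $x$ is not $s$-sparse. Hence it has more than $d$ positive entries outside $S$. For $\alpha>0$, consider vectors $\bar u$ with $\bar u_S=x_S$ and, for $i\notin S$,
\[
\bar u_i=\theta x_i/2\ \text{ if }x_i<\alpha,\qquad
\bar u_i\in[\theta x_i/2,\theta x_i]\ \text{ if }x_i=\alpha,\qquad
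\bar u_i=\theta x_i\ \text{ if }x_i>\alpha.
\]
The sum $\sum_{i\notin S}\min\{1,\bar u_i/\alpha\}$ is nonincreasing in $\alpha$. It exceeds $d$ for small $\alpha$ and tends to zero as $\alpha\to\infty$. It is continuous except at the values $x_i$, where the allowed choices of $\bar u$ fill the jump. We can therefore choose $\alpha$ and $\bar u$ so that this sum equals $d$. Property (b) follows.

By homogeneity we now assume $\alpha=1$, so that
\begin{equation}\label{budget}
\sum_{i\notin S}\min\{1,\bar u_i\}=d.
\end{equation}
Put
\[
w=2\bar u-\theta x,\qquad T=\{i\notin S:x_i\leq1\},\qquad F=S\cup\{i\notin S:\bar u_i>1\}.
\]
The sets $T$ and $F$ are disjoint, and (\ref{budget}) says that $|F|+\sum_{i\notin F}\bar u_i=s$. For $i\in T$ we have $0\leq w_i\leq\bar u_i<1$. For $i\notin S\cup T$ we have $w_i=\bar u_i$.

Step 2. We prove that
\begin{equation}\label{wx}
w^Tx\leq\sum_{i\in F}\bar u_i^2+\sum_{i\notin F}\bar u_i.
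\end{equation}
The function $\Phi(u)=q(u)-q(w-u)=w^TQ(2u-w)$ is affine, and $\Phi(\bar u)=\theta w^TQx=\theta w^Tx$. The polytope
\[
\Big\{u:\ u_i=\bar u_i\ (i\notin T),\quad w_i\leq u_i\leq1\ (i\in T),\quad\sum_{i\in T}u_i=\sum_{i\in T}\bar u_i\Big\}
\]
contains $\bar u$, so it has a vertex $u$ with $\Phi(u)\geq\Phi(\bar u)$.

At a vertex, at most one index $i\in T$ has $w_i<u_i<1$. Thus the coordinates $u_i>w_i$ with $i\in T$ are all positive, and all but at most one of them equal $1$. Their sum is at most $d$ by (\ref{budget}), so there are at most $d$ of them. The vector $w-u$ vanishes outside $S$ and these indices. It is therefore $s$-sparse, and $q(w-u)\geq0$. Consequently
\[
\theta w^Tx\leq\Phi(u)\leq q(u).
\]
Since $u_F=\bar u_F$ and $\sum_{i\notin F}u_i=\sum_{i\notin F}\bar u_i$, Lemma \ref{round} gives (\ref{wx}).

Step 3. We estimate each coordinate.

For $i\in S$ we have $w_ix_i=(2-\theta)x_i^2$. Combining (\ref{budget}) and (\ref{wx}) gives
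\[
(1-\theta)\|x_S\|_2^2+d\leq\sum_{i\notin S}c_i,
\]
where $c_i=2\bar u_i-w_ix_i$ for $i\notin F$, and $c_i=1+\bar u_i^2-w_ix_i$ for $i\in F\setminus S$. Explicitly,
\[
c_i=\begin{cases}
\theta x_i,&x_i\leq1,\\
\theta(2x_i-x_i^2),&1<x_i\leq1/\theta,\\
1-(1-\theta)\theta x_i^2,&x_i>1/\theta.
\end{cases}
\]
In the second case $2x_i-x_i^2\leq1$, and in the third $\theta x_i^2\geq1$. Hence $c_i\leq\theta\min\{x_i,1\}$ in every case, which proves (a).
\end{proof}

The last lemma lets us pass from real to integer lengths.

\begin{lemma}\label{integer}
Let $p\leq2d/(2d+1)$, $0<\theta<1$ and $R\geq0$, and let $L\geq d$ be an integer. If $\theta j-d\leq Rj^{2/p}$ for $j=L$ and $j=L+1$, then
\[
\theta(L+\beta)-d\leq R(L+\beta^p)^{2/p}\qquad\text{for all }\beta\in[0,1].
\]
\end{lemma}
\begin{proof}
Put $g(\beta)=(L+\beta^p)^{2/p}$. If $L=d$, the arithmetic-geometric mean inequality gives $g(\beta)\geq(d+1)^{2/p}\beta^{2/(d+1)}\geq\beta g(1)$. Hence
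\[
\theta(d+\beta)-d\leq\beta\big(\theta(d+1)-d\big)\leq R\beta g(1)\leq Rg(\beta).
\]

Now let $L\geq d+1$. It suffices to show that $g$ lies above its chord on $[0,1]$. We have
\[
g''(\beta)=2(L+\beta^p)^{2/p-2}\beta^{p-2}\big(\beta^p-(1-p)L\big).
\]
So for some $\beta_0\in[0,1]$, the function $g$ is concave on $[0,\beta_0]$ and convex on $[\beta_0,1]$. The assumption on $p$ gives $2/p-1\geq1+1/d\geq L/(L-1)$. By Bernoulli's inequality,
\[
(1+1/L)^{2/p-1}\geq1+\frac{2/p-1}{L}\geq\frac{L}{L-1}.
\]
This rearranges to $g'(1)=2(L+1)^{2/p-1}\leq g(1)-g(0)$. On $[\beta_0,1]$, the function $g$ lies above its tangent at $1$, and hence above the chord. It is thus at least the chord at both ends of $[0,\beta_0]$, and concavity gives the inequality between them.
\end{proof}

We now collect what these lemmas say about a null matrix. Let $\lambda_s(A)\leq\lambda$ with $1<\lambda<\infty$, let $AX=0$ with $X\neq0$, and let $|S|=k$. Take $x$, $\theta$ and $\alpha$ from Lemmas \ref{reduce} and \ref{key}. Put $y_i=\min\{1,x_i/\alpha\}$, and write $\sum_{i\notin S}y_i=L+\beta$ with $L$ an integer and $0\leq\beta<1$. Then
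\begin{align}
k^{1-2/p}\|X_S\|_{2,p}^2\ \leq\ \|X_S\|_F^2&\leq\lambda\alpha^2\big(\theta(L+\beta)-d\big),\label{head}\\
\|X_{S^C}\|_{2,p}^p&\geq\alpha^p(L+\beta^p).\label{tail}
\end{align}
Here (\ref{head}) is H\"older's inequality followed by Lemma \ref{key}(a). For (\ref{tail}), the concave function $\sum y_i^p$ on the slice $\sum y_i=L+\beta$ of the unit cube is smallest at a vertex, where it equals $L+\beta^p$. Also $L+\beta\leq n-k$, and (\ref{head}) forces $L\geq d$.

Our first theorem bounds the M-NSC, and the second locates the point where recovery can fail.

\begin{theorem}\label{bound}
Let $n\geq s+1$, $1<\lambda<\infty$ and $0<p\leq2d/(2d+1)$. Every matrix $A$ with $n$ columns and $\lambda_s(A)\leq\lambda$ satisfies
\[
h(p,A,r,k)\leq M=\max_{j\in\{d+1,\dots,n-k\}}\ \frac kj\left(\frac{(\lambda-1)j-\lambda d}{k}\right)_+^{p/2}.
\]
If $M\geq k/(d+1)$, equality holds for some $A\in\mathbb R^{(n-1)\times n}$ with $\lambda_s(A)=\lambda$.
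\end{theorem}
\begin{proof}
Let $R$ be the maximum of $(\theta j-d)_+/j^{2/p}$ over the integers $d\leq j\leq n-k$. Then $M=k^{1-p/2}(\lambda R)^{p/2}$. It suffices to consider sets with $|S|=k$. In the notation of (\ref{head}) and (\ref{tail}),
\[
\theta(L+\beta)-d\leq R(L+\beta^p)^{2/p}.
\]
This is immediate if $\beta=0$. Otherwise $L+1\leq n-k$ and Lemma \ref{integer} applies. We obtain $k^{1-2/p}\|X_S\|_{2,p}^2\leq\lambda R\|X_{S^C}\|_{2,p}^2$, which is the bound.

Suppose that $M\geq k/(d+1)$. Take a maximizing $j$, and define $\alpha>0$ by $k\alpha^{-2}=(\lambda-1)j-\lambda d$. Then $\alpha^p=k/(jM)\leq(d+1)/j\leq1$. Proposition \ref{test} with $L=j$ gives $\lambda_s(A)=\lambda$ and $h(p,A,r,k)=M$.
\end{proof}

\begin{theorem}\label{threshold}
Let $s=k+d\geq4k/3$, $n\geq\max\{2k,s+1\}$, $r\geq1$ and $0<p\leq1$. Let $\Lambda$ be the infimum of $\lambda_s(A)$ over all real matrices with $n$ columns for which (\ref{model}) fails to recover some $k$-sparse matrix. Put
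\[
\varphi(\ell)=\frac{\ell+k(\ell/k)^{2/p}}{\ell-d},\qquad J=\{\ell\in\mathbb R:\ k\leq\ell\leq n-k,\ \ell>d\}.
\]
Then
\begin{equation}\label{two}
\min_{\ell\in J}\varphi(\ell)\ \leq\ \Lambda\ \leq\ \min_{\ell\in J\cap\mathbb Z}\varphi(\ell).
\end{equation}
If $p\leq2d/(2d+1)$, the second inequality is an equality and the infimum is attained.
\end{theorem}
\begin{proof}
For $L\in J\cap\mathbb Z$, apply Proposition \ref{test} with $\alpha=(k/L)^{1/p}$. It gives $\lambda_s(A)=\varphi(L)$ and $h(p,A,r,k)=1$. This proves the upper bound.

Conversely, suppose that recovery fails and $\lambda=\lambda_s(A)$ is finite. Then $\lambda>1$, since otherwise $A^TA$ is a positive multiple of the identity. Put $\theta=1-1/\lambda$. For $\ell>0$, the inequality
\begin{equation}\label{goal}
\lambda(\theta\ell-d)\geq k^{1-2/p}\ell^{2/p}
\end{equation}
holds exactly when $\ell>d$ and $\lambda\geq\varphi(\ell)$. We must therefore find a solution $\ell\in[k,n-k]$ of (\ref{goal}), and an integer solution if $p\leq2d/(2d+1)$.

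By Theorem \ref{nsp}, there is a null matrix $X$ whose $k$ largest rows, indexed by $S$, satisfy
\[
\|X_{S^C}\|_{2,p}^p\leq\|X_S\|_{2,p}^p=k.
\]
In particular $x_i\leq1$ for $i\notin S$. Inequalities (\ref{head}) and (\ref{tail}) become
\begin{equation}\label{both}
k\leq\lambda\alpha^2\big(\theta(L+\beta)-d\big),\qquad\alpha^p(L+\beta^p)\leq k.
\end{equation}
There are three cases.

(i) $\alpha>1$. By Lemma \ref{key}(b),
\[
2d<\theta\sum_{i\notin S}x_i\leq\theta\sum_{i\notin S}x_i^p\leq\theta k.
\]
The assumption $s\geq4k/3$ means $4d\geq s$, so $2\theta k>s$. Hence $\theta k-d>(1-\theta)k$, and $\ell=k$ satisfies (\ref{goal}).

(ii) $\alpha\leq1$ and $L<k$. Then $L+\beta<k$, and the first inequality in (\ref{both}) gives $k\leq\lambda(\theta k-d)$. Again $\ell=k$ satisfies (\ref{goal}).

(iii) $\alpha\leq1$ and $L\geq k$. Eliminating $\alpha$ from (\ref{both}) gives
\begin{equation}\label{last}
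\lambda\big(\theta(L+\beta)-d\big)\geq k^{1-2/p}(L+\beta^p)^{2/p}.
\end{equation}
Since $\beta^p\geq\beta$, the number $\ell=L+\beta$ satisfies (\ref{goal}). It is an integer if $\beta=0$. Suppose that $\beta>0$ and $p\leq2d/(2d+1)$. Then $L+1\leq n-k$. Apply Lemma \ref{integer} with
\[
R=\max_{j\in\{L,L+1\}}\frac{\theta j-d}{j^{2/p}}>0.
\]
Together with (\ref{last}), it gives $\lambda R\geq k^{1-2/p}$. So $L$ or $L+1$ satisfies (\ref{goal}).
\end{proof}

We can now give the optimal form of (\ref{wp}) for large eigenvalue ratios. The factor $\ln(1+1/k)$ survives, and the dependence on $n$ disappears.

\begin{corollary}\label{exponent}
Let $n\geq2k+1$ and $9k+1\leq\lambda<\infty$, and put
\[
p^*=\frac{2\ln(1+1/k)}{\ln\big((\lambda-1)/k-1\big)}.
\]
If $A$ has $n$ columns and $\lambda_{2k}(A)\leq\lambda$, then (\ref{model}) recovers every $k$-sparse matrix for all $0<p<p^*$. There is $A\in\mathbb R^{(n-1)\times n}$ with $\lambda_{2k}(A)=\lambda$ for which this fails at every $p\in[p^*,1]$.
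\end{corollary}
\begin{proof}
Take $d=k$ and $p<p^*$. Put $G(j)=(1+j/k)^{2/p}$ and $E=G(1)$. Then $E>(\lambda-1)/k-1\geq8$. Hence $p<2/3\leq2k/(2k+1)$, and the exact case of Theorem \ref{threshold} applies.

By convexity, $(1+a)^{3/2}\leq1+2a$ on $[0,1]$. Therefore $G(2)\geq E^{3/2}\geq2E+1$. Since $G$ is convex, $G(j)\geq E+(j-1)(E+1)$ for all integers $j\geq1$. It follows that
\[
\varphi(k+j)=1+\frac{k(1+G(j))}{j}\geq1+k(1+E)>\lambda.
\]
Thus $\Lambda>\lambda$, and recovery holds.

For the converse, use Proposition \ref{test} with $L=k+1$ and $\alpha^{-2}=(\lambda-1)/k-1$. Then $\lambda_{2k}(A)=\lambda$, and $h(p,A,r,k)=k\alpha^{-p}/(k+1)\geq1$ for $p\geq p^*$.
\end{proof}

When $k$ grows, the difference between real and integer lengths vanishes. This gives a sharp statement for all $p\leq1$.

\begin{corollary}\label{rip}
For $t\geq4/3$ and $0<p\leq1$, put
\[
\Lambda_\infty(p,t)=\min_{a\geq1,\ a>t-1}\frac{a+a^{2/p}}{a-t+1},\qquad
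\delta(p,t)=\frac{\Lambda_\infty(p,t)-1}{\Lambda_\infty(p,t)+1}.
\]
If $\delta_{\lceil tk\rceil}(A)<\delta(p,t)$, then (\ref{model}) recovers every $k$-sparse matrix. For each $\varepsilon>0$ and all sufficiently large $k$, this conclusion fails for some matrix with $\delta_{\lceil tk\rceil}(A)<\delta(p,t)+\varepsilon$.
\end{corollary}
\begin{proof}
Let $s=\lceil tk\rceil$. By (\ref{ric}), the hypothesis gives $\lambda_s(A)<\Lambda_\infty(p,t)$. We may assume $n\geq\max\{2k,s+1\}$: appending an identity block on the diagonal does not increase $\delta_s$, and it only pads the null vectors with zeros. Since $d/k\geq t-1$,
\[
\varphi(ka)=\frac{a+a^{2/p}}{a-d/k}\geq\Lambda_\infty(p,t)\qquad\text{for }ka\in J.
\]
Recovery follows from (\ref{two}).

For the converse, take a minimizing $a$ and put $L=\lceil ka\rceil$. Then $L>d$ for large $k$, and $\varphi(L)\to\Lambda_\infty(p,t)$. Take the matrix of Proposition \ref{test} with $n=k+L$ and $\alpha=(k/L)^{1/p}$, and scale it so that (\ref{ric}) is an equality.
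\end{proof}

The cases $p=1$ and $t=2$ of Corollary \ref{rip} are the theorems of \cite{CZ} and \cite{ZL19}, and the range $t<2$ overlaps with \cite{CW}. As an instance with $t>2$, the sharp bound on $\delta_{3k}$ for $p=1/2$ is $\delta(1/2,3)\approx0.9752$.

The following table compares the exact thresholds for $\lambda_{2k}$ with the $k$-independent bound of \cite{ZL19}. The entries are rounded, and they hold for every $n\geq2k+1$.
\begin{center}
\begin{tabular}{c|ccc|c}
&$k=1$&$k=2$&$k=3$&$\Lambda_\infty(p,2)$\\\hline
$p=1/2$&$18$&$13.13$&$13.48$&$13.04$\\
$p=1/10$&$1048578$&$6654$&$950$&$70.5$
\end{tabular}
\end{center}

Our last example shows that the restriction on $p$ in the exact part of Theorem \ref{threshold} cannot simply be removed.

\begin{example}
Let $k=d=1$, $n=4$, $p=1$ and
\[
A=\begin{pmatrix}-1/3&1&0&0\\-1/3&0&1&0\\-1/3&0&0&1\end{pmatrix}.
\]
The null vector $(3,1,1,1)^T$ violates the condition of Theorem \ref{nsp}. The Gram matrices of pairs of columns have eigenvalues $1$ or $(2\pm\sqrt2)/3$, so $\lambda_2(A)=3+2\sqrt2$. This equals the left side of (\ref{two}). The right side is $\varphi(2)=\varphi(3)=6$.
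\end{example}

\section{CONCLUSION}

The nonzero eigenvalues of $A^TA$ do not guarantee any range of equivalence between $l_{2,p}$-minimization and $l_{2,0}$-minimization. For the restricted eigenvalue ratio of order $s=k+d\geq4k/3$, we have found the exact guarantee when $p\leq2d/(2d+1)$. In this range the worst matrix can be taken to have orthonormal rows and a one-dimensional kernel, spanned by a vector with at most two distinct nonzero values.

For $2d/(2d+1)<p\leq1$, the $k$-independent bound is sharp, but at a fixed $k$ we have in general only the two bounds in (\ref{two}). We have also left the number of rows free. Whether the threshold improves when $m$ is close to $s$ and $n$ is much larger remains open.

\end{document}
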